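# A short proof of the stability theorem for matrix exponential discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** Shi, Luo and Wu (Calcolo 57:18, 2020) bounded the change in the subspace computed by matrix exponential discriminant analysis when the data matrix $X$ is perturbed. Their proof combines perturbation theory for the QR factorization, an integral formula for the exponential, and Sun's theorem on definite pairs. We give a short proof that uses only the spectral theorem and elementary norm inequalities. The hypotheses are theirs: the data matrices have full column rank, $\|X\|_F=1$, the weight matrices are fixed, and the selected eigenvalues are separated from the unselected perturbed ones. The resulting bound holds for every such perturbation of Frobenius norm at most one. It is smaller than the original bound term by term, and it has no second-order remainder. An example shows that the constant in its second term is best possible.

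**Keywords** Dimensionality reduction · Matrix exponential · Definite matrix pair · Eigenspace perturbation · Stability analysis

**Mathematics Subject Classification** 65F15 · 15A42

## 1 Introduction

Discriminant analysis reduces the dimension of data by projecting onto an eigenspace of a pair of scatter matrices. When there are fewer samples than features, these matrices are singular. Exponential discriminant analysis [14] and its graph embedding variants [11] avoid this difficulty by replacing both matrices with their exponentials.

The exponentials have the order $d$ of the feature space, so they are expensive to form. Wu et al. [13] exploited their low-rank structure in Krylov subspace methods. Shi, Luo and Wu [6] then used a QR factorization of the data to reduce the eigenproblem to order $n$, the number of samples. Their main theorem [6, Theorem 4.3] shows that the computed subspace is stable under perturbation of the data.

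The proof in [6] follows the perturbation through each stage of the algorithm. It expands both QR factors to first order [1] and estimates the exponentials by an integral formula [10]. It then applies Sun's $\sin\Theta$ theorem [9], which requires bounds on two Crawford numbers, and finally returns to $\mathbb R^d$. This is the only proof of the theorem that we know. A later paper [7] concerns methods with PCA preprocessing; we have not been able to consult it, and it is not part of our comparison.

In this paper we compare the two problems directly in $\mathbb R^d$, so that the QR factors are never compared with each other. The error splits into two parts. The part orthogonal to the perturbed data is bounded in one line. The part in the span of the perturbed data solves a diagonal linear system. No perturbation theorem and no result of [6] is used.

The individual devices are classical. Testing a residual against the complementary eigenvectors is the method of Davis and Kahan [2], and the corresponding theory for definite pairs is due to Stewart [8] and Sun [9]. The closest model for our step (4) is the entrywise argument of Grubišić, Truhar and Veselić [3, Theorem 3.6]. Step (3) is the usual argument for perturbed column spaces; see Wedin [12]. Step (1) contains the normalization inequality of Massera and Schäffer [5], also used in [6], and a simple case of the Lipschitz bound for matrix functions [4]. The relation (3.3) between the large and small problems is the basis of [6, Sect. 3]. Our contribution is the splitting (3.5), which lets these devices replace the machinery of [6].

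Section 2 states the theorem, and Section 3 contains the whole proof. Section 4 gives an example, and Section 5 concludes.

All matrices are real. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $X^\dagger$ for the Moore–Penrose inverse, and $\sigma_{\max}(X)$, $\sigma_{\min}(X)$ for the extreme singular values. The symbol $\preceq$ denotes the positive semidefinite order, and $e=\exp(1)$. An underlined symbol is the perturbed counterpart of the plain one.

## 2 Preliminaries

### 2.1 The perturbed eigenproblem

Let $X$ and $\underline X=X+E$ be $d\times n$ matrices of full column rank, with

$$\|X\|_F=1,\qquad \|E\|_F=\varepsilon\le 1 .$$

Let $F,H\in\mathbb R^{n\times n}$ be nonzero symmetric positive semidefinite weight matrices, the same for both data sets. The scatter matrices are $S_F=XFX^T$ and $S_H=XHX^T$. With the economized QR factorization $X=QR$, put

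$$\widehat S_F=\frac{RFR^T}{\|RFR^T\|_F},\qquad \widehat S_H=\frac{RHR^T}{\|RHR^T\|_F}.$$

We call $\big(\exp(\widehat S_F),\exp(\widehat S_H)\big)$ the *small pair*. The perturbed small pair is formed in the same way from $\underline X=\underline Q\,\underline R$.

Let $Z_1\in\mathbb R^{n\times r}$ be an orthonormal basis of an eigenspace of the small pair, that is, of the span of $r$ independent eigenvectors. Denote their eigenvalues by $\lambda_1,\dots,\lambda_r$. Let $\underline Z_1\in\mathbb R^{n\times r}$ be an orthonormal basis of an eigenspace of the perturbed small pair, and denote the *remaining* eigenvalues of that pair by $\mu_1,\dots,\mu_{n-r}$. The two projection matrices are

$$V=QZ_1,\qquad \underline V=\underline Q\,\underline Z_1 .$$

Algorithm 2 of [6] selects the dominant eigenspaces, but any choice is allowed here.

As in [6, (4.2), (4.20)], the distance and the gap are

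$$\sin_F\angle(V,\underline V)=\frac1{\sqrt2}\|(I-VV^T)\underline V\|_F,\qquad \delta_1=\min_{i,j}\frac{|\lambda_i-\mu_j|}{\sqrt{(1+\lambda_i^2)(1+\mu_j^2)}} .$$

If $r=n$, we set $\delta_1=\infty$. The distance is symmetric in $V$ and $\underline V$, because $\|(I-VV^T)\underline V\|_F^2=r-\|V^T\underline V\|_F^2$.

### 2.2 The theorem of Shi, Luo and Wu

The constants of [6, (4.10), (4.14)] are

$$\eta_1=\frac{4\sqrt2\,\|H\|_2}{\eta\,\|RHR^T\|_F},\qquad \eta_2=\frac{4\sqrt2\,\|F\|_2}{\widehat\eta\,\|RFR^T\|_F},$$

for certain numbers $\eta,\widehat\eta\in(0,1]$. Our argument works for any values in this interval.

**Theorem 2.1** ([6, Theorem 4.3]) *In the setting of Section 2.1, if $\delta_1>0$, then*

$$\sin_F\angle(V,\underline V)\le\Big(\delta_1^{-1}e^2\max\{\eta_1,\eta_2\}+\sigma_{\max}^{-1}(X)\Big)\frac{\varepsilon}{\sigma_{\min}(X)}+\mathcal O\Big(\frac{\varepsilon^2}{\sigma_{\min}^2(X)}\Big).\tag{2.1}$$

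In [6] it is also assumed that $\varepsilon/\sigma_{\min}(X)\ll1$. We shall not need this.

## 3 Stability analysis in the data space

Assume that $\delta_1>0$, and define

$$A=\exp\Big(\frac{S_F}{\|S_F\|_F}\Big),\qquad B=\exp\Big(\frac{S_H}{\|S_H\|_F}\Big),\qquad \gamma=\max\Big\{\frac{\|F\|_2}{\|S_F\|_F},\frac{\|H\|_2}{\|S_H\|_F}\Big\}.$$

Define $\underline A,\underline B$ likewise from $\underline X$, and let $\Delta_A=\underline A-A$ and $\Delta_B=\underline B-B$. The exponents are positive semidefinite with Frobenius norm one, so

$$I\preceq B\preceq eI,\qquad I\preceq\underline B\preceq eI.\tag{3.1}$$

The proof has four steps.

**(1) The change in the exponentials.** Since $\underline S_F-S_F=EF\underline X^T+XFE^T$ and $\|\underline X\|_2\le2$, we have $\|\underline S_F-S_F\|_F\le3\varepsilon\|F\|_2$. Let $M=S_F/\|S_F\|_F$ and $\underline M=\underline S_F/\|\underline S_F\|_F$. The identity

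$$\|S_F\|_F\,(\underline M-M)=(\underline S_F-S_F)+\big(\|S_F\|_F-\|\underline S_F\|_F\big)\underline M$$

gives $\|\underline M-M\|_F\le6\gamma\varepsilon$. Moreover, $\underline M^k-M^k=\sum_{j=0}^{k-1}\underline M^{j}(\underline M-M)M^{k-1-j}$ has Frobenius norm at most $k\|\underline M-M\|_F$. Summing the exponential series with $\sum_{k\ge1}k/k!=e$, and treating $H$ in the same way, we obtain

$$\|\Delta_A\|_F\le6e\gamma\varepsilon,\qquad\|\Delta_B\|_F\le6e\gamma\varepsilon.\tag{3.2}$$

**(2) Splitting the error.** From $S_F=Q(RFR^T)Q^T$ we get $\|S_F\|_F=\|RFR^T\|_F$ and $MQ=Q\widehat S_F$. The same holds for $H$, and hence

$$AQ=Q\exp(\widehat S_F),\qquad BQ=Q\exp(\widehat S_H),\tag{3.3}$$

and likewise for the perturbed matrices.

By the spectral theorem, each small pair has a basis of eigenvectors that is orthonormal in the inner product given by its second matrix. This basis can be chosen to begin with a basis of the selected eigenspace. Multiply the first $r$ unperturbed eigenvectors by $Q$, and the last $n-r$ perturbed ones by $\underline Q$. By (3.3), this gives a basis $U=[\mathbf u_1,\dots,\mathbf u_r]$ of $\operatorname{span}\{V\}$ and a matrix $W$ with $\operatorname{span}\{[\underline V,W]\}=\operatorname{span}\{\underline X\}$, such that

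$$\begin{aligned}
&A\mathbf u_i=\lambda_iB\mathbf u_i, && U^TBU=I,\\
&W^T\underline A=\Omega W^T\underline B, && W^T\underline BW=I,\qquad W^T\underline B\,\underline V=0,
\end{aligned}\tag{3.4}$$

where $\Omega=\operatorname{diag}(\mu_1,\dots,\mu_{n-r})$. By (3.1), $\|U\|_2\le1$ and $\|W\|_2\le1$. Write $V=UC$. Then $C^TC=V^TBV\preceq eI$, so $\|C\|_2\le\sqrt e$.

Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{\underline X\}^\perp$. There are matrices $K$ and $G$ with

$$U=\underline VK+WG+\Pi U.\tag{3.5}$$

Since $\underline S_H\Pi=0$, we have $W^T\underline B\,\Pi=W^T\Pi=0$. Multiplying (3.5) on the left by $W^T\underline B$ therefore gives $G=W^T\underline BU$. Multiplying it instead by $I-\underline V\,\underline V^T$ on the left and by $C$ on the right gives

$$\|(I-\underline V\,\underline V^T)V\|_F\le\|WGC+\Pi V\|_F\le\sqrt e\,\|G\|_F+\|\Pi V\|_F.\tag{3.6}$$

**(3) The part orthogonal to the perturbed data.** Since $V=XX^\dagger V$ and $\Pi X=-\Pi E$,

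$$\|\Pi V\|_F=\|\Pi EX^\dagger V\|_F\le\frac{\varepsilon}{\sigma_{\min}(X)}.\tag{3.7}$$

**(4) The part in the span of the perturbed data.** If $r=n$, then $G$ is empty and there is nothing to bound. Otherwise, by (3.4), the $i$-th column $\mathbf g_i=W^T\underline B\mathbf u_i$ of $G$ satisfies

$$(\Omega-\lambda_iI)\,\mathbf g_i=W^T(\underline A-\lambda_i\underline B)\mathbf u_i=W^T(\Delta_A\mathbf u_i-\lambda_i\Delta_B\mathbf u_i).$$

The diagonal entries of $\Omega-\lambda_iI$ have modulus at least $\delta_1\sqrt{1+\lambda_i^2}$. By the Cauchy–Schwarz inequality, the right-hand side has norm at most $\sqrt{1+\lambda_i^2}\,\big(\|\Delta_A\mathbf u_i\|_2^2+\|\Delta_B\mathbf u_i\|_2^2\big)^{1/2}$. Cancel the common factor, square, and sum over $i$. With $\|U\|_2\le1$ and (3.2), this yields

$$\|G\|_F\le\delta_1^{-1}\big(\|\Delta_AU\|_F^2+\|\Delta_BU\|_F^2\big)^{1/2}\le\frac{6\sqrt2\,e\gamma\varepsilon}{\delta_1}.\tag{3.8}$$

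Substituting (3.7) and (3.8) into (3.6), and dividing by $\sqrt2$, proves our main result.

**Theorem 3.1** *In the setting of Section 2.1, if $\delta_1>0$, then*

$$\sin_F\angle(V,\underline V)\le\frac{6e^{3/2}\gamma\,\varepsilon}{\delta_1}+\frac{\varepsilon}{\sqrt2\,\sigma_{\min}(X)}.\tag{3.9}$$

*Proof of Theorem 2.1* We have $\max\{\eta_1,\eta_2\}\ge4\sqrt2\,\gamma$ and $6e^{3/2}<4e^2$. Also $\sigma_{\min}(X)\le\sigma_{\max}(X)\le\|X\|_F=1$. Each term of (3.9) is therefore at most the corresponding first-order term of (2.1), so (2.1) holds with remainder zero. □

**Remark 3.1** The last comparison has a factor $\sqrt2$ to spare in both terms. Thus (2.1), without its remainder, also holds for the more common distance $\|(I-VV^T)\underline V\|_F$.

**Remark 3.2** The first term of (3.9) lacks the factor $1/\sigma_{\min}(X)$ that it carries in (2.1). The second term can be dropped when no $\lambda_i$ equals one, at the price of a possibly smaller gap. To see this, append to $W$ an orthonormal basis of $\operatorname{span}\{\underline X\}^\perp$, on which $\underline A$ and $\underline B$ act as the identity. Then (3.4) holds with ones appended to $\Omega$, and (3.5) holds without its last term. The same proof gives

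$$\sin_F\angle(V,\underline V)\le\frac{6e^{3/2}\gamma\,\varepsilon}{\delta_0},\qquad \delta_0=\min\Big\{\delta_1,\ \min_i\frac{|\lambda_i-1|}{\sqrt{2(1+\lambda_i^2)}}\Big\}.$$

Like $\eta_1$ and $\eta_2$, the constant $\gamma$ still depends on $X$.

## 4 An example

We show that the second term of (3.9) is needed in general. Let $\mathbf e_1,\dots,\mathbf e_4$ be the coordinate vectors of $\mathbb R^4$. For $0<\sigma\le1/\sqrt3$ and $a=\sqrt{(1-\sigma^2)/2}$, take

$$X=[a\mathbf e_1,\ a\mathbf e_2,\ \sigma\mathbf e_3],\qquad \underline X=[a\mathbf e_1,\ a\mathbf e_2,\ \sigma\mathbf e_3+\varepsilon\mathbf e_4],$$

with $F=\operatorname{diag}(1,0,0)$ and $H=\operatorname{diag}(0,1,0)$. Both small pairs equal $\big(\operatorname{diag}(e,1,1),\operatorname{diag}(1,e,1)\big)$, whose eigenvalues are $e$, $e^{-1}$ and $1$. The dominant eigenspaces of dimension $r=2$ give

$$V=[\mathbf e_1,\ \mathbf e_3],\qquad \underline V=\Big[\mathbf e_1,\ \frac{\sigma\mathbf e_3+\varepsilon\mathbf e_4}{\sqrt{\sigma^2+\varepsilon^2}}\Big],\qquad \sin_F\angle(V,\underline V)=\frac{\varepsilon}{\sqrt{2(\sigma^2+\varepsilon^2)}}.$$

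Here $\sigma_{\min}(X)=\sigma$, $\gamma=a^{-2}\le3$ and $\delta_1=(e-1)/\sqrt{2(e^2+1)}$.

Put $\varepsilon=\sigma^2$ and let $\sigma\to0$. Both sides of (3.9) are then $\sigma/\sqrt2+\mathcal O(\sigma^2)$, while its first term is $\mathcal O(\sigma^2)$. Hence the constant $1/\sqrt2$ cannot be lowered, whatever absolute constant is used in the first term.

In this example $\underline A=A$ and $\underline B=B$, and yet the subspace moves. Theorem 2.1 therefore does not follow from a $\sin\Theta$ theorem applied to the two pairs of order $d$ alone. These pairs have the eigenvalue one on the orthogonal complement of the data (compare [13]), and $\delta_1$ does not account for it. Step (3) handles exactly these directions.

## 5 Conclusion

The stability theorem of [6] follows from the splitting (3.5), a power series estimate for the exponentials, and one estimate for each part of the error. Under the original hypotheses, this argument gives the explicit bound (3.9), which is smaller than (2.1) and has no remainder. It also separates two sources of sensitivity: rotation within the span of the data, which is controlled by the spectral gap, and motion of that span, which is controlled by $\sigma_{\min}(X)$.
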